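\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\def\E{\mathbb{E}}
\def\En{\hat{\mathbb{E}}_N}
\def\R{\mathbb{R}}
\def\pr{\mathbb{P}}
\def\cI{\mathcal{I}}
\def\cA{\mathcal{A}}
\def\bk{\mathbf{k}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Doubly Robust Indirect Treatment Comparisons in One Round at the Exact Minimal Communication Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sponsors of competing single-arm trials can rarely pool patient records, so their treatments must be compared from aggregated data. Zhu et al.\ (2025) studied doubly robust inference in this setting under generalized linear working models. Their protocol takes two communication rounds for a linear outcome model with log-linear weights, and they left open a communication-efficient scheme for other links. We show that one round suffices and determine its cost. Each site releases a single message that does not depend on the comparators or the target population. The resulting estimator is asymptotically normal at the nonparametric efficiency bound when either working model is correct, and is consistent when neither is. With log-linear weights, the minimal message length is asymptotic to $\sum_i\log_2^+(\sqrt N s_i)$ bits, where $N$ is the sample size and $s_i$ ranges over the singular values of two integral operators defined by the links. For a linear outcome model and $q$ calibrated covariates, this is $(\log N)^{q+1}/\{2^{q+1}(q+1)!\,(\log 2)(\log\log N)^q\}$, leading constant included. The lower bound holds for every doubly robust root-$N$ consistent estimator, even if all other sites disclose their full data.
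\end{abstract}

\section{Introduction}
\label{sec:intro}

For many rare diseases, the evidence on each available therapy comes from a separate single-arm trial. The trials enroll different patients, so a fair comparison must transport their outcomes to a common population. The records usually belong to competing sponsors, who will release only aggregated data.

\citet{Zhu2025} formulated this problem for a network of $K$ trials and proposed distributed augmented calibration weighting (DAC). Their Theorem~4 concerns generalized linear working models for the outcome and the weights. It states that a bias-reduced DAC estimator is asymptotically normal, with an estimable variance, if either model is correct, and that otherwise its first-order bias is minimal within the working models. The two models must have equal dimension. The estimator is computed in two communication rounds when the outcome model is linear and the weights are log-linear. For other links, including logistic regression, the estimating equations couple the sites, and a communication-efficient scheme was left for future work.

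The difference between one round and two matters in this application. A second round requires every sponsor to return to its patient records whenever a new competitor appears. A one-round message can be published with the trial and reused. The difficulty is that its author does not know the populations to which the trial will later be transported.

Our contributions are twofold. First, we obtain doubly robust inference in one round for general links (Theorem~\ref{thm:upper}). The working models may have different dimensions, and the fitted parameters of a wrong model need not converge. The asymptotic variance is the nonparametric efficiency bound whichever model is correct, and the estimator remains consistent when both are wrong. We also show that the bias-reduced estimator of \citet{Zhu2025} can itself be computed in one round, up to an error $O_P(N^{-1})$, which answers their open question (Proposition~\ref{prop:br}).

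Second, we prove that our message is as short as possible (Theorems~\ref{thm:lower} and~\ref{thm:H}). With log-linear weights, the upper and lower bounds agree to a factor $1+o(1)$. They show that no table with a fixed number of entries, each of $O(\log N)$ bits, supports doubly robust estimation at any polynomial rate. They also quantify what a second round saves.

\subsection{Related Work}

Matching-adjusted indirect comparison \citep{Signorovitch2010} calibrates one trial to the published means of another by entropy balancing \citep{Hainmueller2012}. It is doubly robust for a linear outcome model \citep{Zhao2017}, but it needs the records of the trial being reweighted. \citet{Luo2027} study partial identification when the target population is known only through given summaries. Here the summaries are ours to design, and no site's records reach the analyst.

Our estimator adds a subclassification step \citep{Cochran1968} to augmented inverse probability weighting \citep{Robins1994}. That a growing sieve can yield efficiency and a product bias is known; see \citet{Chan2016}, \citet{Newey2018} and \citet{Han2026}. A series regression estimator can even be assembled in one round from coefficients and basis means. These works do not address the length of the messages. Polynomial summaries for generalized linear models were proposed by \citet{Huggins2017}, and Proposition~\ref{prop:br} applies their idea. \citet{Montagnani2026} approximate local log-likelihoods in one round by third-order expansions.

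Lower bounds under communication constraints are available for samples from a common distribution \citep{Duchi2014}, for correlations \citep{Hadar2019}, and for expectations over two separately held distributions \citep{Gopalan2025}, where spectral methods are also used. Our proof follows the classical principle that a one-way message must answer any query the receiver might hold \citep{Kremer1999}. The orders of our bounds are those of the metric entropy of analytic and entire functions \citep{Kolmogorov1959}, and sums of log singular values are familiar from the entropy of ellipsoids. To our knowledge, the one-round cost of doubly robust inference has not been determined before, even in order.

\subsection{Overview of the Paper}

Section~\ref{sec:prelim} gives the setup. Section~\ref{sec:method} constructs the one-round estimator, and Section~\ref{sec:br} treats the bias-reduced equations. Section~\ref{sec:theory} states the main theorems, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the Supplementary Material (SM) that follows.

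\section{Preliminaries}
\label{sec:prelim}

There are $K\ge2$ sites, with $K$ fixed, and site $k$ gives treatment $k$. We observe $N$ independent copies of $(D,Y,X)\sim P$, where $D$ is the site, $Y$ the outcome and $X\in\R^d$ the covariates. Each site holds its own records and knows $N$. Write $I_j=I(D=j)$, $I_\cI=I(D\in\cI)$ and $L=\log N$, and let $\En$ denote the mean over all $N$ patients. For a nonempty $\cI\subseteq\{1,\dots,K\}$, the estimands are
\[
\tau_{(k,k')\mid\cI}=\mu_{k'\mid\cI}-\mu_{k\mid\cI},\qquad \mu_{\ell\mid\cI}=\E\{Y(\ell)\mid D\in\cI\}.
\]

\begin{assumption}[Consistency and exchangeability]\label{as:1}
$Y=Y(D)$, and $(Y(1),\dots,Y(K))$ is independent of $D$ given $X$.
\end{assumption}

\begin{assumption}[Positivity and moments]\label{as:2}
Each $\pr(D=j\mid X)$ is bounded away from zero, and $\E(Y^2\mid X,D)$ is bounded.
\end{assumption}

Let $m_\ell(X)=\E(Y\mid X,D=\ell)$ and $w_{j\ell}(X)=\pr(D=j\mid X)/\pr(D=\ell\mid X)$. Then $\mu_{\ell\mid\cI}=\E(I_\cI m_\ell)/\E I_\cI$. By Theorem~1 of \citet{Zhu2025}, the efficient influence function of $\tau_{(k,k')\mid\cI}$ is $\phi_{(k,k')\mid\cI}=\varphi_{k'\mid\cI}-\varphi_{k\mid\cI}$, where
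\begin{equation}\label{eq:eif}
\varphi_{\ell\mid\cI}=\frac1{\E I_\cI}\Bigl\{I_\cI(m_\ell-\mu_{\ell\mid\cI})+I_\ell(Y-m_\ell)\sum_{j\in\cI}w_{j\ell}\Bigr\}.
\end{equation}
The efficiency bound is $B_{(k,k')\mid\cI}=\E\phi^2_{(k,k')\mid\cI}$.

The working models are $h_m(\beta^Tg)$ for $m_\ell$ and $h_w(\gamma^Ta)$ for $w_{j\ell}$. Here $g=(1,\tilde g(X)^T)^T$ and $a=(1,\tilde a(X)^T)^T$ have $p\ge1$ and $q\ge1$ entries besides the intercept. The parameters lie in $\Theta_p$ and $\Theta_q$, where $\Theta_r=[-M,M]^{r+1}$. The double robustness condition for $\tau_{(k,k')\mid\cI}$ is
\begin{equation}\tag{DR}\label{eq:DR}
\begin{gathered}
\text{for each $\ell\in\{k,k'\}$ and $j\in\cI\setminus\{\ell\}$, either $m_\ell=h_m(\beta^Tg)$ for some $\beta\in\Theta_p$,}\\
\text{or $w_{j\ell}=h_w(\gamma^Ta)$ for some $\gamma\in\Theta_q$.}
\end{gathered}
\end{equation}
A misspecified function need not be smooth, and $X$ need not have a density.

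We say that a real-analytic function $h$ on $\R$ has \emph{index} $\kappa\ge0$ if, for some $C_0\ge1$,
\begin{equation}\label{eq:index}
C_0^{-n-1}n^{-\kappa n}\le b_n:=\max_{|t|\le M}\frac{|h^{(n)}(t)|}{n!}\le C_0^{n+1}n^{-\kappa n}\qquad(n\ge0),
\end{equation}
with $0^0=1$. The exponential function, the normal distribution function and the logistic function have index $1$, $1/2$ and $0$, respectively (Section~\ref{sm:H} of the SM).

\begin{assumption}[Working models]\label{as:3}
We have $\tilde g(X)\in[-1,1]^p$ and $\tilde a(X)\in[-1,1]^q$, and $\E(gg^T)$ and $\E(aa^T)$ are nonsingular. Both links have positive derivatives. The link $h_w$ is positive and has an index, and $h_m$ either has an index or is a polynomial.
\end{assumption}

In a \emph{one-round protocol}, each site sends the coordinating center one binary string of predetermined length, computed from its own records and possibly a public random seed. We ask two questions.
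\begin{enumerate}[label=(Q.\arabic*)]
\item Does some one-round protocol give valid inference under \eqref{eq:DR}?
\item How many bits must each site send?
\end{enumerate}

The answer to the second involves the following quantity. Give $[-1,1]^r$ and $\Theta_r$ their uniform probability measures, and write $\bar u=(1,u^T)^T$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the operator
\[
(T_{h,r}\nu)(\theta)=\int h(\theta^T\bar u)\,\nu(u)\,du
\]
from $L_2([-1,1]^r)$ to $L_2(\Theta_r)$. With $\log_2^+=\max(\log_2,0)$, define
\begin{equation}\label{eq:H}
H_{h,r}(\epsilon)=\sum_{i\ge1}\log_2^+(s_i/\epsilon),\qquad H_m=H_{h_m,p},\qquad H_w=H_{h_w,q}.
\end{equation}

\section{One-Round Augmented Calibration Method}
\label{sec:method}

Fix an accuracy $\epsilon=N^{-\alpha}$ with $0<\alpha\le1/2$; inference uses $\alpha=1/2$. Take integers $J=J_N\to\infty$ with $J\le\sqrt L$. Let $\cA_N$ be public, nested partitions of $\R^d$ into at most $J$ Borel cells that together generate the Borel $\sigma$-field.

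Site $\ell$ first fits its outcome model. Let $\hat\beta_\ell$ minimize $|\En[I_\ell g\{Y-h_m(\beta^Tg)\}]|$ over $\Theta_p$, with entries then rounded toward zero to multiples of $1/N$. Put $\hat e_\ell=Y-h_m(\hat\beta_\ell^Tg)$. The site \emph{retains} the cells that contain at least $N^{3/4}$ of its patients. For a variable $f$, let $\hat\Pi_\ell f$ be the function of $X$ that equals the site's sample mean of $f$ on each retained cell and is zero elsewhere. Define two functions of the parameters,
\begin{equation}\label{eq:F}
F^m_\ell(\beta)=\En\{I_\ell h_m(\beta^Tg)\},\qquad
F^w_\ell(\gamma)=\En\{I_\ell(\hat e_\ell-\hat\Pi_\ell\hat e_\ell)h_w(\gamma^Ta)\}.
\end{equation}
Given estimates $\hat\gamma_{j\ell}$, the center forms
\begin{equation}\label{eq:psi}
\hat\psi_{j\ell}=F_j^m(\hat\beta_\ell)+\En(I_j\hat\Pi_\ell\hat e_\ell)+F_\ell^w(\hat\gamma_{j\ell})\quad(j\ne\ell),\qquad \hat\psi_{\ell\ell}=\En(I_\ell Y),
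\end{equation}
and then
\begin{equation}\label{eq:tau}
\hat\tau_{(k,k')\mid\cI}=\frac1{\En I_\cI}\sum_{j\in\cI}(\hat\psi_{jk'}-\hat\psi_{jk}).
\end{equation}
The middle term of \eqref{eq:psi} needs only the cell counts of site $j$ and the cell means of site $\ell$. It remains to transmit the functions in \eqref{eq:F} and to estimate $\gamma_{j\ell}$ without feedback.

\paragraph{Coding a function.}
Both functions have the form $F(\theta)=\En\{Vh(\theta^T\bar U)\}$ with $U\in[-1,1]^r$. Choose a polynomial $h_n$ of degree $n=O(L)$ within $N^{-2}$ of $h$ on $[-(r+1)M,(r+1)M]$. If $h$ is a polynomial, use $h$ itself. The resulting kernel has a singular value decomposition
\[
h_n(\theta^T\bar u)=\sum_{i\le R_n}\tilde s_i\,\chi_i(\theta)\,\zeta_i(u),\qquad R_n=\binom{n+r}{r},
\]
where $(\chi_i)$ and $(\zeta_i)$ are orthonormal polynomials of degree at most $n$. These do not depend on the data. The site sends the scaled sample means $\tilde s_i\En\{V\zeta_i(U)\}$, rounded to multiples of $\Delta=\epsilon L^{-1}(n+1)^{-2r-1}$. The center uses them as coefficients of the $\chi_i$. If $\En|V|>L$, the site sends zeros.

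\begin{proposition}\label{prop:code}
Suppose that $h$ has an index or is a nonconstant polynomial. The code has length at most $\{1+o(1)\}H_{h,r}(\epsilon)$. When $\En|V|\le L$, the decoded function is within $\epsilon/L+LN^{-2}=o(\epsilon)$ of $F$ on all of $\Theta_r$.
\end{proposition}

\paragraph{Estimating the weights.}
When $h_w=\exp$, sites can calibrate to a public reference point instead of to each other. Fix a dense sequence $z_1,z_2,\dots$ in $[-1,1]^q$. For each $s\le J$ such that $z_s$ is interior to the convex hull of its observed $\tilde a(X_i)$, site $\ell$ reports the solution $\hat\lambda_{\ell s}$ of
\begin{equation}\label{eq:anchor}
\En\{I_\ell\,a\exp(\lambda^Ta)\}=\bar z_s .
\end{equation}
The center takes the first $s$ reported by both $j$ and $\ell$, and lets $\hat\gamma_{j\ell}$ be the projection of $\hat\lambda_{\ell s}-\hat\lambda_{js}$ onto $\Theta_q$. If there is no such $s$, it sets $\hat\gamma_{j\ell}=0$.

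For any other $h_w$, site $\ell$ sends $\En(I_\ell a)$ and codes the $q+1$ entries of $\gamma\mapsto\En\{I_\ell a h_w(\gamma^Ta)\}$. Then $\hat\gamma_{j\ell}$ minimizes over $\Theta_q$ the distance between the decoded vector and $\En(I_ja)$.

\paragraph{Estimating the variance.}
On each cell retained by site $\ell$, let $\check w_{j\ell}$ be the ratio of the cell counts of sites $j$ and $\ell$. Set $\check w_{j\ell}=0$ elsewhere. Let $\check\phi$ be $\phi_{(k,k')\mid\cI}$ with $m_\ell$, $w_{j\ell}$, $\E I_\cI$ and $\tau_{(k,k')\mid\cI}$ replaced by $\hat\Pi_\ell Y$, $\check w_{j\ell}$, $\En I_\cI$ and $\hat\tau_{(k,k')\mid\cI}$. We use
\begin{equation}\label{eq:var}
\hat B_{(k,k')\mid\cI}=\En\check\phi^2 .
\end{equation}
Within a site and cell, $\check\phi$ is affine in $Y$, with slope zero if the cell is not retained. So \eqref{eq:var} needs only cell counts and the means of $Y$ and $Y^2$ on retained cells.

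\begin{algorithm}[!ht]
\caption{One-round augmented calibration}
\label{alg}
1. Each site $\ell$ sends:\\
\quad (a) $\hat\beta_\ell$, $\En(I_\ell Y)$, all its cell counts, and the means of $\hat e_\ell$, $Y$, $Y^2$ on retained cells;\\
\quad (b) the codes of $F_\ell^m$ and $F^w_\ell$;\\
\quad (c) the calibration summaries described above.\\
Real numbers outside the codes are clipped to $[-N,N]$ and rounded to multiples of $1/N$.\\
2. The center computes all $\hat\gamma_{j\ell}$. For every $k$, $k'$ and $\cI$, it evaluates \eqref{eq:psi} with the decoded functions, and then \eqref{eq:tau} and \eqref{eq:var}.
\end{algorithm}

\begin{remark}
The two functions in \eqref{eq:F} correspond to the two roles of a trial. The first lets its population serve as a target for another trial's outcome model. The second lets its outcomes be reweighted to another trial's population. Theorem~\ref{thm:lower} shows that the two costs must add. Calibration to a reference point avoids paying for a third function.
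\end{remark}

\section{One-Round Bias-Reduced Estimation}
\label{sec:br}

Following \citet{Vermeulen2015}, \citet{Zhu2025} take $p=q$ and estimate $(\beta_\ell,\gamma_{j\ell},j\in\cI)$ from their Equations (20) and (21):
\begin{equation}\label{eq:br}
\begin{gathered}
\En\bigl[h_m'(\beta_\ell^Tg)\,g\,\{I_j-I_\ell h_w(\gamma_{j\ell}^Ta)\}\bigr]=0\quad(j\in\cI),\\
\En\Bigl[I_\ell\sum_{j\in\cI}h_w'(\gamma_{j\ell}^Ta)\{Y-h_m(\beta_\ell^Tg)\}\,a\Bigr]=0 .
\end{gathered}
\end{equation}
They insert the fitted models in \eqref{eq:eif}, solve $\En\phi_{(k,k')\mid\cI}=0$ for the treatment effect, and estimate the asymptotic variance by $\En\phi_{(k,k')\mid\cI}^2$.

An analyst who prefers this estimator can also obtain it in one round. Let $U\in[-1,1]^r$ list the distinct entries of $\tilde g$ and $\tilde a$. Let $\mathsf P_\bk$ be the orthonormal tensor Legendre polynomials on $[-1,1]^r$, with total degree $|\bk|$. Site $\ell$ sends
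\begin{equation}\label{eq:table}
\En\{I_\ell Y^s\mathsf P_\bk(U)\},\qquad s=0,1,2,\quad|\bk|\le n,
\end{equation}
clipped to $[-N,N]$ and rounded to multiples of $N^{-2}$. The center replaces the links and their derivatives by polynomial approximations, which makes every required mean a linear function of these tables. It then minimizes the norm of the left side of \eqref{eq:br}.

\begin{proposition}\label{prop:br}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $p=q$. For $\ell=k,k'$, suppose that the population version of \eqref{eq:br} has a unique solution in the parameter box, and that this solution is interior and has a nonsingular Jacobian. Then, for a suitable $n=O(L)$, the center recovers the pooled-data bias-reduced estimator and its estimated asymptotic variance up to $O_P(N^{-1})$. If neither link has index zero, $n=O(L/\log L)$ suffices. Each message has $O(n^rL)$ bits.
\end{proposition}

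\begin{remark}
When $g=a$, this length has the order of the lower bound below. The leading constant of that bound is attained by Algorithm~\ref{alg}.
\end{remark}

\section{Asymptotic Properties}
\label{sec:theory}

The first theorem answers (Q.1).

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:3}, Algorithm~\ref{alg} with $\epsilon=N^{-\alpha}$ has the following properties for all $k\ne k'$ and $\cI$.
\begin{enumerate}[label=(\arabic*)]
\item If \eqref{eq:DR} holds, then $\hat\tau_{(k,k')\mid\cI}-\tau_{(k,k')\mid\cI}=\En\phi_{(k,k')\mid\cI}+o_P(N^{-\alpha})$. In particular, for $\alpha=1/2$,
\[
\sqrt N\{\hat\tau_{(k,k')\mid\cI}-\tau_{(k,k')\mid\cI}\}\to_dN(0,B_{(k,k')\mid\cI}).
\]
\item Whether or not \eqref{eq:DR} holds, $\hat\tau_{(k,k')\mid\cI}\to_P\tau_{(k,k')\mid\cI}$ and $\hat B_{(k,k')\mid\cI}\to_PB_{(k,k')\mid\cI}$.
\item If $h_w=\exp$, each message has at most $\{1+o(1)\}\{H_m(\epsilon)+H_w(\epsilon)\}$ bits. For other $h_w$, it has at most $\{1+o(1)\}\{H_m(\epsilon)+(q+2)H_w(\epsilon)\}$ bits.
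\end{enumerate}
\end{theorem}

Thus, for $\alpha=1/2$ and $B_{(k,k')\mid\cI}>0$, the Wald interval is asymptotically valid under \eqref{eq:DR}, with no need to know which model is correct. The next theorem answers (Q.2). It asks of a competing protocol only a rate of convergence at each fixed distribution.

\begin{theorem}\label{thm:lower}
Let $X\in[-1,1]^d$, let $\tilde g$ and $\tilde a$ be subvectors of $X$, and let the links be as in Assumption~\ref{as:3}. Suppose that $h_w=\exp$ or $K\ge3$. Fix two sites $\ell\ne j$ and $0<\alpha\le1/2$. Consider a possibly randomized protocol in which site $\ell$ sends one message of $S_N$ bits and the center also sees all records of every other site. Suppose that each of $\tau_{(\ell,j)\mid\{\ell\}}$ and $\tau_{(j,\ell)\mid\{j\}}$ is estimated with error $O_P(N^{-\alpha})$ at every $P$ that satisfies Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:DR} for that estimand. Then
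\[
S_N\ge\{1-o(1)\}\{H_m(N^{-\alpha})+H_w(N^{-\alpha})\}.
\]
\end{theorem}

For log-linear weights, the two theorems determine the cost of every rate $N^{-\alpha}$ to first order. For other weight links and $K\ge3$, they determine it within a factor $q+2$. The last theorem evaluates the cost.

\begin{theorem}\label{thm:H}
Let $r\ge1$ and $t=\log(1/\epsilon)\to\infty$. If $h$ has index $\kappa>0$, then, for every $M$,
\[
H_{h,r}(\epsilon)\sim\frac{t^{r+1}}{\kappa^r\,(r+1)!\,(\log2)\,(\log t)^r}.
\]
If $h$ has index $0$, then $H_{h,r}(\epsilon)\asymp t^{r+1}$. If $h$ is a nonconstant polynomial, then $H_{h,r}(\epsilon)\asymp t$.
\end{theorem}

Table~\ref{tb} lists the resulting costs of root-$N$ inference in terms of
\[
\Lambda_r=\frac{(\log N)^{r+1}}{2^{r+1}(r+1)!\,(\log2)\,(\log\log N)^r}.
\]

\begin{table}[!ht]
\centering
\caption{Minimal number of bits per site, up to a factor $1+o(1)$, for one-round doubly robust inference with log-linear weights, in the setting of Theorem~\ref{thm:lower}.\label{tb}}
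\begin{tabular}{ll}
\hline
Outcome model & Minimal message length\\
\hline
Linear & $\Lambda_q$\\
Log-linear & $\Lambda_p+\Lambda_q$\\
Probit & $2^p\Lambda_p+\Lambda_q$\\
Logistic & $H_m(N^{-1/2})+\Lambda_q$, where $H_m(N^{-1/2})\asymp(\log N)^{p+1}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
With a second round, the codes are unnecessary. The center broadcasts all $\hat\beta_j$ and $\En(I_ja)$. Each site then solves its own calibration equations and returns the $2(K-1)$ required values of \eqref{eq:F}. Parts (1) and (2) of Theorem~\ref{thm:upper} then hold with $O(J\log N)$ bits, where $J$ may diverge arbitrarily slowly. For a linear outcome model with log-linear weights, feedback therefore saves a factor of at least $(\log N)^{q-o(1)}$.
\end{remark}

\begin{remark}
Analyticity matters only for the message length. Parts (1) and (2) hold, with the same proof, for all continuously differentiable links with positive derivatives, if the coded functions are instead tabulated on a grid of mesh $1/N$.
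\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Doubly robust indirect comparisons do not require an exchange between sponsors. One summary per trial serves all pairs of treatments and all target populations. With log-linear weights, its minimal length is asymptotic to $H_m(N^{-1/2})+H_w(N^{-1/2})$ bits. At that length one also obtains the efficient influence function under either working model, and consistency under neither.

The results are asymptotic, with bounded features and fixed $p$ and $q$. The approximations in Table~\ref{tb} converge slowly, and we have not studied finite-sample performance. When exactly one model is wrong, we do not claim that the nonparametric bound is below the variance of the bias-reduced estimator; Proposition~\ref{prop:br} makes that estimator available as well. Short messages are not by themselves a formal privacy guarantee. Closing the factor $q+2$ for weight links other than the exponential remains open.

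\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}

Constants may depend on $P$, the links, $M$ and the dimensions, but not on $N$ or $n$. We prove Theorem~\ref{thm:H} first, because the other proofs use it.

\section{Standard Tools}

\begin{enumerate}[label=(T\arabic*)]
\item \label{T:approx} A function that is real analytic on a neighborhood of a compact interval is uniformly within $Ce^{-cn}$ of a polynomial of degree $n$ on that interval \citep[Theorem~8.2]{Trefethen2013}. If $h$ has index $\kappa>0$, then by \eqref{eq:index} its Taylor polynomial at zero has error at most $n^{-\kappa n}e^{O(n)}$ on any fixed interval. The same holds for $h'$.

\item \label{T:leg} A polynomial $Q$ of degree at most $n$ on an $r$-dimensional cube satisfies $\|Q\|_\infty\le(n+1)^r\|Q\|_2$. On $[-1,1]^r$, the absolute values of its monomial coefficients sum to at most $C_1^n\|Q\|_2$. Both bounds follow from the Legendre expansion and the Cauchy--Schwarz inequality. Indeed, the $k$th normalized Legendre polynomial has supremum $\sqrt{2k+1}$ and absolute coefficient sum at most $3^k\sqrt{2k+1}$.

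\item \label{T:remez} Let $Q$ be a polynomial of degree at most $n$ on a convex body in $\R^s$. If $|Q|\le1$ outside a subset of relative volume at most $\eta<1$, then on the whole body
\[
|Q|\le\mathsf T_n\{(1+\eta^{1/s})/(1-\eta^{1/s})\},
\]
where $\mathsf T_n$ is the Chebyshev polynomial \citep{Brudnyi1973}. Since $\mathsf T_n(x)\le(x+\sqrt{x^2-1})^n$ for $x\ge1$, this bound is $N^{o(1)}$ when $n=O(L)$ and $\eta\to0$.

\item \label{T:max} Suppose that $|f_\theta|\le V$ and $|f_\theta-f_{\theta'}|\le V|\theta-\theta'|$ for $\theta,\theta'$ in a fixed cube, with $\E V^2\le C$. Put $\mathbb G_N=\sqrt N(\En-\E)$. Then, for $0<\eta\le1$,
\[
\E\sup_\theta|\mathbb G_Nf_\theta|\le C',\qquad
\E\sup_{|\theta-\theta'|\le\eta}|\mathbb G_N(f_\theta-f_{\theta'})|\le C'\eta\sqrt{\log(2/\eta)},
\]
where $C'$ depends only on $C$ and the cube \citep[Example~19.7 and Corollary~19.35]{Vaart1998}.

\item \label{T:exp} Take a compactly supported finite measure on $\R^q$ that is not concentrated on a hyperplane. The mean of its normalized exponential tilt, as a function of the tilting parameter, is a bijection from $\R^q$ onto the interior of the convex hull of the support \citep[Theorem~3.6]{Brown1986}.
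\end{enumerate}

We also use the max--min characterization of singular values and two of its consequences. A perturbation changes each singular value by at most its operator norm. After restriction to a subspace of codimension one, the $i$th singular value is at least the original $(i+1)$th.

\section{Proof of Theorem~\ref{thm:H}}
\label{sm:H}

Write $T=T_{h,r}$, and let $T_n$ be the operator obtained by replacing $h$ with a polynomial approximation of degree $n$. Its rank is at most $R_n$. If $h$ is a nonconstant polynomial, $T$ has finite nonzero rank and the claim follows. So suppose that $h$ has index $\kappa$. By \ref{T:approx},
\begin{equation}\label{eq:supper}
s_{R_n+1}\le Ce^{-cn},\qquad\text{and}\qquad s_{R_n+1}\le n^{-\kappa n}e^{O(n)}\ \text{ if }\kappa>0 .
\end{equation}

\emph{A lower bound on the singular values.}
For a polynomial $\nu$ of degree at most $2n$, let $\mu_\bk=\int u^\bk\nu(u)\,du$. The map $\nu\mapsto(\mu_\bk)_{|\bk|\le2n}$ is a linear bijection. Hence the space $\mathcal V_n$ of those $\nu$ with $\mu_\bk=0$ for $n<|\bk|\le2n$ has dimension $R_n$.

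Take $\nu\in\mathcal V_n$ with $\|\nu\|_2=1$. Expand one factor of $1=\int\nu^2$ in monomials. By \ref{T:leg}, some $\bk$ with $|\bk|\le n$ has $|\mu_\bk|\ge C_1^{-2n}$. Choose $t_0\in[-M,M]$ at which $|h^{(|\bk|)}|$ is largest.

Let $0<\delta\le\min\{M,(2C_0r)^{-1}\}$. For $x\in[-1,1]^r$, expand $h(t_0+\delta x^Tu)$ in its Taylor series about $t_0$ and integrate against $\nu$. The terms of orders $n+1,\dots,2n$ vanish. Therefore $T\nu(t_0,\delta x)=Q(x)+\mathrm{Rem}(x)$, where $Q$ has degree at most $n$ and
\[
|\mathrm{Rem}(x)|\le\sum_{i>2n}b_i(r\delta)^i\le2C_0(C_0r\delta)^{2n}n^{-\kappa n}.
\]
The coefficient of $x^\bk$ in $Q$ is $h^{(|\bk|)}(t_0)\delta^{|\bk|}\mu_\bk/\bk!$. Its absolute value is at least $b_{|\bk|}\delta^nC_1^{-2n}$. By \eqref{eq:index} and \ref{T:leg},
\[
\|Q\|_\infty\ge C_0^{-1}\{\delta/(C_0C_1^3)\}^n\,n^{-\kappa n}.
\]
The ratio of these two bounds is $2C_0^2(C_0^3C_1^3r^2\delta)^n$. Fix $\delta$ so small that it is at most $1/2$ for all $n\ge1$. Then $\|T\nu\|_\infty\ge n^{-\kappa n}e^{-O(n)}$.

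To pass to the $L_2$ norm, apply \ref{T:leg} to the polynomial $T_{n^2}\nu$:
\[
\|T\nu\|_2\ge(n^2+1)^{-r-1}\bigl(\|T\nu\|_\infty-Ce^{-cn^2}\bigr)-Ce^{-cn^2}\ge n^{-\kappa n}e^{-O(n)}
\]
for large $n$. This holds uniformly over unit vectors in $\mathcal V_n$, so
\begin{equation}\label{eq:slower}
s_{R_n}\ge n^{-\kappa n}e^{-O(n)} .
\end{equation}

\emph{Summation.}
The block $R_{n-1}<i\le R_n$ contains $\binom{n+r-1}{r-1}\sim n^{r-1}/(r-1)!$ indices. If $\kappa=0$, then \eqref{eq:supper} and \eqref{eq:slower} give $\log(1/s_i)\asymp n$ on this block for large $n$, so $H_{h,r}(\epsilon)\asymp t^{r+1}$.

If $\kappa>0$, they give $\log(1/s_i)=\kappa n\log n+O(n)$. Put $n_*=t/(\kappa\log t)$. For large $t$, blocks with $n>2n_*$ contribute nothing to \eqref{eq:H}. Uniformly over $n\le2n_*$, we have $\log(1/s_i)=tn/n_*+o(t)$. Hence
\[
H_{h,r}(\epsilon)\log2\sim t\int_0^{n_*}\frac{x^{r-1}}{(r-1)!}\Bigl(1-\frac x{n_*}\Bigr)dx=\frac{t\,n_*^r}{(r+1)!}.
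\]
This proves the theorem. \qed

\medskip
\emph{Indices of the standard links.}
For the exponential, $b_n=e^M/n!$, so $\kappa=1$. Cauchy's estimate gives the upper bound in \eqref{eq:index} for the other two links. Use circles of radius $1$ for the logistic function. For the normal distribution function, which is $O(e^{|z|^2})$ on $\mathbb C$, use radius $\sqrt n$.

Their odd Taylor coefficients at zero satisfy, respectively,
\[
|c_{2i+1}|=2\sum_{s\ge0}\{(2s+1)\pi\}^{-2i-2},\qquad |c_{2i+1}|=\{\sqrt{2\pi}\,2^ii!\,(2i+1)\}^{-1}.
\]
These give the lower bound for odd $n$, with $\kappa=0$ and $\kappa=1/2$. For even $n$, apply the inequality $|f'(0)|\le\|f\|_\infty/\delta+\delta\|f''\|_\infty/2$ on $[-\delta,\delta]$ to $f=h^{(n)}$, with
\[
\delta=\min\bigl[M,\ |c_{n+1}|/\{(n+2)b_{n+2}\}\bigr]\ge e^{-O(n+1)}.
\]
It yields $b_n\ge\delta|c_{n+1}|/2$, as required.

\section{Proof of Proposition~\ref{prop:code}}

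By \ref{T:leg}, $|\chi_i|\le(n+1)^{r+1}$ and $|\zeta_i|\le(n+1)^r$. Also $R_n\le(n+1)^r$. Rounding thus changes the decoded function by at most $R_n\Delta(n+1)^{r+1}\le\epsilon/L$. Replacing $h$ by $h_n$ changes it by at most $LN^{-2}$.

The $i$th number has absolute value at most $\tilde s_iL(n+1)^r$, and $\tilde s_i\le s_i+N^{-2}\le s_i+\epsilon$. After rounding, it takes at most $L^{O(1)}\max(1,s_i/\epsilon)$ values. The total length is therefore at most $H_{h,r}(\epsilon)+O(R_n\log L)$. We have $R_n=O(L^r)$ in general and $R_n=O(1)$ for a polynomial link. In both cases Theorem~\ref{thm:H} gives
\begin{equation}\label{eq:slack}
R_n\log L=o\{H_{h,r}(\epsilon)\},
\end{equation}
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}

The numbers outside the codes take $O(JL)=O(L^{3/2})$ bits. This is $o\{H_w(\epsilon)\}$ by Theorem~\ref{thm:H}, because $q\ge1$. Part (3) now follows from Proposition~\ref{prop:code}.

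Fix $j\ne\ell$ and drop these subscripts from $m$, $w$, $\hat\beta$, $\hat\gamma$, $\hat e$ and $\hat\Pi$. Write $f^\perp=f-\hat\Pi f$ and $\|f\|_\ell^2=\En(I_\ell f^2)$. The map $\hat\Pi$ is an orthogonal projection for this seminorm. Thus $\En|I_\ell\hat e^\perp|\le\|\hat e\|_\ell=O_P(1)$. With probability tending to one, coding and rounding then change \eqref{eq:psi} by $o(\epsilon)$. Steps 1 and 2 show that the uncoded numbers entering the estimators are counts or $O_P(1)$, so clipping has no asymptotic effect. We may therefore analyze the exact expression \eqref{eq:psi}.

\medskip
\emph{Step 1: a correct model is fitted with error $O_P(\epsilon)$.}
Suppose that $m=h_m(\beta_0^Tg)$, and put $\Psi(\beta)=\E[I_\ell g\{Y-h_m(\beta^Tg)\}]$. The derivative $h_m'$ is bounded away from zero on compact sets, and $\E(I_\ell gg^T)$ is positive definite. Hence $(\beta_0-\beta)^T\Psi(\beta)\ge c|\beta-\beta_0|^2$, and so $|\Psi(\beta)|\ge c|\beta-\beta_0|$ on $\Theta_p$. By \ref{T:max}, the sample version of $\Psi$ is uniformly within $O_P(N^{-1/2})$ of $\Psi$. Thus $\hat\beta-\beta_0=O_P(N^{-1/2})$.

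Suppose next that $w=h_w(\gamma_0^Ta)$. If $h_w\ne\exp$, the same argument applies to $\E[a\{I_j-I_\ell h_w(\gamma^Ta)\}]$. With the coding error included, it gives $\hat\gamma-\gamma_0=O_P(\epsilon)$.

If $h_w=\exp$, let $\mathcal C$ be the interior of the convex hull of the support of $\tilde a(X)$. By Assumptions~\ref{as:2} and~\ref{as:3}, it is nonempty and is the same at every site. Let $z_s$ be the first reference point in $\mathcal C$. Almost surely, no earlier point is reported.

By \ref{T:exp}, the population version of \eqref{eq:anchor} has a unique solution at each site, say $\lambda_\ell$ and $\lambda_j$. The equation sets to zero the gradient of a smooth convex function with positive definite population Hessian, and $a$ is bounded. So the sample solutions exist and are reported with probability tending to one, and they are root-$N$ consistent. Finally,
\[
\bar z_s=\E\{I_ja\exp(\lambda_j^Ta)\}=\E[I_\ell a\exp\{(\gamma_0+\lambda_j)^Ta\}].
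\]
Uniqueness gives $\gamma_0=\lambda_\ell-\lambda_j$. Hence $\hat\gamma-\gamma_0=O_P(N^{-1/2})$.

\medskip
\emph{Step 2: cell means.}
Put $e=Y-m$, $\delta_\beta=m-h_m(\beta^Tg)$ and $v_\gamma=w-h_w(\gamma^Ta)$. Let $\Pi f$ be the population mean of $f$ given $D=\ell$ and the cell of $X$. Then $\Pi e=0$. Let $\mathcal F$ consist of $1$, $Y$, $e$, all $\delta_\beta$ and all $v_\gamma$. The functions $\Pi f$, $f\in\mathcal F$, are uniformly bounded. Summing \ref{T:max} over sites and cells gives
\begin{equation}\label{eq:cells}
\max_{i\le K}\max_{A\in\cA_N}\sup_{f\in\mathcal F}\bigl|(\En-\E)\{I_iI(X\in A)f\}\bigr|=O_P(JN^{-1/2}).
\end{equation}

On retained cells, $\En\{I_\ell I(X\in A)\}\ge N^{-1/4}$. Hence $|\hat\Pi f-\Pi f|=O_P(JN^{-1/4})$ there, uniformly. By \eqref{eq:cells} and positivity, the other cells have total mass $O_P(JN^{-1/4})$ under both $P$ and the empirical distribution $P_N$. It follows that
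\begin{equation}\label{eq:proj}
\sup_{f\in\mathcal F}\|\hat\Pi f-\Pi f\|=O_P(JN^{-1/8})\quad\text{in both $L_2(P)$ and $L_2(P_N)$.}
\end{equation}

\medskip
\emph{Step 3: uniformly negligible terms.}
Let $f_\theta$ denote either family, $\delta_\beta$ or $v_\gamma$. For fixed $\theta$, martingale convergence and positivity give $\|f_\theta-\Pi f_\theta\|_{L_2(P)}\to0$. Moreover, $f_\theta-\Pi f_\theta$ is bounded and Lipschitz in $\theta$ in the supremum norm, with constants free of $N$. Markov's inequality on a finite net of $\theta$, together with \eqref{eq:proj}, gives
\begin{equation}\label{eq:small}
\sup_\theta\|f_\theta^\perp\|_{L_2(P_N)}=o_P(1).
\end{equation}

Put $\rho=I_j-I_\ell w$, and let $\xi$ be $\rho$ or $I_\ell e$. In both cases $\E(\xi\mid X)=0$ and $\E(\xi^2\mid X)\le C$. For any function $u$ that is constant on cells, the Cauchy--Schwarz inequality gives
\[
|\En(\xi u)|^2\le\|u\|_{L_2(P)}^2\sum_{A}\frac{[\En\{\xi I(X\in A)\}]^2}{\pr(X\in A)},
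\]
where the sum runs over cells of positive probability. The sum has expectation at most $CJ/N$. By \eqref{eq:proj},
\begin{equation}\label{eq:cross}
\sup_{f\in\mathcal F}|\En\{\xi(\hat\Pi f-\Pi f)\}|=O_P(J^{3/2}N^{-5/8})=o_P(N^{-1/2}).
\end{equation}

For fixed $\theta$, the variable $\sqrt N\En\{\xi(f_\theta-\Pi f_\theta)\}$ has mean zero and variance tending to zero. The second bound in \ref{T:max} makes its convergence to zero uniform in $\theta$. With \eqref{eq:cross}, we obtain
\begin{equation}\label{eq:equi}
\sup_\theta|\En(\xi f_\theta^\perp)|=o_P(N^{-1/2}).
\end{equation}

\medskip
\emph{Step 4: expansion.}
Let $\delta=\delta_{\hat\beta}$ and $v=v_{\hat\gamma}$, so that $\hat e=e+\delta$. Then \eqref{eq:psi} reads
\[
\hat\psi_{j\ell}=\En\{I_j(m-\delta^\perp+\hat\Pi e)\}+\En\{I_\ell(w-v)(e^\perp+\delta^\perp)\}.
\]
Since $\hat\Pi$ is an orthogonal projection at site $\ell$, this equals
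\begin{equation}\label{eq:exp}
\En(I_jm+I_\ell we)+\En(\rho\,\hat\Pi e)-\En(\rho\,\delta^\perp)-\En(I_\ell e\,v^\perp)-\En(I_\ell v^\perp\delta^\perp).
\end{equation}
The second term is $o_P(N^{-1/2})$ by \eqref{eq:cross}. The third and fourth are $o_P(N^{-1/2})$ by \eqref{eq:equi}.

The last term is bounded by $\|v^\perp\|_\ell\|\delta^\perp\|_\ell$. Both factors are $o_P(1)$ by \eqref{eq:small}, whatever the values of $\hat\beta$ and $\hat\gamma$. If the outcome model is correct, then $\|\delta^\perp\|_\ell\le\|\delta\|_\ell=O_P(\epsilon)$ by Step 1. If the weight model is correct, the same holds for $v$. So the last term is always $o_P(1)$, and it is $o_P(\epsilon)$ under \eqref{eq:DR}.

For $j=\ell$, the quantity $\hat\psi_{\ell\ell}$ equals the first term of \eqref{eq:exp}, with $w_{\ell\ell}=1$. Summing over $j\in\cI$ gives
\[
\hat\tau_{(k,k')\mid\cI}-\tau_{(k,k')\mid\cI}=\frac{\E I_\cI}{\En I_\cI}\,\En\phi_{(k,k')\mid\cI}+\mathrm{Rem}_N,
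\]
where $\mathrm{Rem}_N=o_P(1)$ in general and $\mathrm{Rem}_N=o_P(\epsilon)$ under \eqref{eq:DR}. This proves part (1) and the consistency of $\hat\tau_{(k,k')\mid\cI}$.

\medskip
\emph{Step 5: the variance.}
Now allow $j=\ell$ as well. On a cell $A$, we have $\Pi w=\pr(D=j,X\in A)/\pr(D=\ell,X\in A)$. By \eqref{eq:cells}, $\check w-\Pi w\to_P0$ uniformly on retained cells. Hence $\|\check w\|_\infty=O_P(1)$. By Step 2 and martingale convergence, $\check w\to w$ and $\hat\Pi Y\to m$ in $L_2(P_N)$, in probability. Write
\[
\check w(Y-\hat\Pi Y)-we=(\check w-w)e-\check w(\hat\Pi Y-m).
\]
The function $\check w$ depends only on the $(D_i,X_i)$. Given these, $\|(\check w-w)e\|_\ell^2$ has expectation at most $C\|\check w-w\|_\ell^2=o_P(1)$. Therefore $\|\check\phi-\phi_{(k,k')\mid\cI}\|_{L_2(P_N)}\to_P0$, and the law of large numbers gives $\hat B_{(k,k')\mid\cI}\to_PB_{(k,k')\mid\cI}$. \qed

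\section{Proof of Theorem~\ref{thm:lower}}

We use a prior that does not depend on $N$. On $[-1,1]^r$, let
\begin{equation}\label{eq:prior}
\nu=c_0\sum_{\bk\ne0}\xi_\bk\prod_{i=1}^r(k_i+1)^{-2}\,\mathsf P_\bk,
\end{equation}
where the $\xi_\bk$ are independent and uniform on $[-1,1]$. Since $\|\mathsf P_\bk\|_\infty=\prod_i\sqrt{2k_i+1}$, we can fix $c_0>0$ so that $\|\nu\|_\infty\le1/2$ always. Also $\int\nu=0$.

\begin{lemma}\label{lem:ball}
Let $h$ have an index, let $\epsilon=N^{-\alpha}$, and let $\eta_N\to0$. Say that a measurable $F:\Theta_r\to\R$ \emph{fits} $\nu$ if $|F-T_{h,r}\nu|\le\epsilon L$ outside a set of measure at most $\eta_N$. Then, under \eqref{eq:prior},
\[
\sup_F\pr(F\text{ fits }\nu)\le2^{-\{1-o(1)\}H_{h,r}(\epsilon)}.
\]
\end{lemma}

\begin{proof}
Write $H=H_{h,r}$. Let $T_n$ be the polynomial approximation from Section~\ref{sec:method}, with $n=O(L)$ and kernel error at most $N^{-2}$. Suppose that $F$ fits both $\nu$ and $\nu'$. Then the polynomial $T_n(\nu-\nu')$ is bounded by $3\epsilon L$ outside a set of measure at most $2\eta_N$. By \ref{T:remez},
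\begin{equation}\label{eq:close}
\|T_n(\nu-\nu')\|_2\le\epsilon',
\end{equation}
where $\epsilon\le\epsilon'=\epsilon N^{o(1)}$ does not depend on $F$.

The function $T_n\nu$ depends only on the $R_n-1$ Legendre coefficients of $\nu$ with $0<|\bk|\le n$. Their joint prior density is at most $L^{O(R_n)}$. Let $s_i'$ be the singular values of $T_n$ on this coefficient space. It has codimension one among the polynomials of degree at most $n$, so $s_i'\ge s_{i+1}-N^{-2}$.

By \eqref{eq:close} and $\|\nu-\nu'\|_2\le1$, the $i$th coordinate of $\nu-\nu'$ in the right singular basis is at most $\min(1,\epsilon'/s_i')$ in absolute value. The coefficient vectors of all $\nu$ fitted by $F$ thus lie in one box with these half-widths. Multiplying its volume by the bound on the density gives
\[
\log_2\pr(F\text{ fits }\nu)\le-\sum_{i<R_n}\log_2^+(s_i'/\epsilon')+O(R_n\log L).
\]

We have $s_i\le N^{-2}$ for $i>R_n$, and $s_i'\ge s_{i+1}/2$ whenever $s_{i+1}>\epsilon'$. The first term of $H(\epsilon')$ is $O(L)$. So the sum is at least $H(\epsilon')-O(L+R_n)$.

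Finally, the number of $i$ with $s_i>\epsilon$ is at most $H(\epsilon^2)/\log_2(1/\epsilon)$. By Theorem~\ref{thm:H}, this is $O\{H(\epsilon)/L\}$. Each such $i$ contributes at most $\log_2(\epsilon'/\epsilon)=o(L)$ to $H(\epsilon)-H(\epsilon')$. Hence $H(\epsilon')=\{1-o(1)\}H(\epsilon)$. The lemma follows from \eqref{eq:slack} and $L=o\{H(\epsilon)\}$.
\end{proof}

\emph{The law of site $\ell$.}
Draw $\nu_1$ and $\nu_2$ independently from \eqref{eq:prior}, with $r=p$ and $r=q$. Densities and integrals below refer to the uniform distribution on $[-1,1]^d$. Let $\pr(D=\ell)=p_0$, a constant chosen below. At site $\ell$, let $X$ have density $f=1+\nu_1(\tilde g)$, and let $Y$ be Bernoulli with mean
\[
m_\ell=\frac{1+\nu_2(\tilde a)}{4f}\in[1/12,3/4].
\]
Then $\mu_{\ell\mid\{\ell\}}=1/4$. Sites other than $\ell$ and $j$ have uniform covariates and Bernoulli$(1/2)$ outcomes. We complete the law in two ways. Write $T_m=T_{h_m,p}$ and $T_w=T_{h_w,q}$.

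\medskip
\emph{Family A.}
For $\beta\in\Theta_p$, give site $j$ uniform covariates and outcomes with mean $h_m(\beta^Tg)$. Take them Bernoulli if $h_m$ has values in $(0,1)$, and normal with unit variance otherwise. Divide the probability $1-p_0$ equally among the sites other than $\ell$. Then \eqref{eq:DR} holds for
\begin{equation}\label{eq:A}
\tau_{(\ell,j)\mid\{\ell\}}=T_m1(\beta)+T_m\nu_1(\beta)-1/4 .
\end{equation}
The law of the other sites depends only on $\beta$.

\medskip
\emph{Family B.}
Put $G(\gamma)=\int h_w(\gamma^Ta)f$. Give site $j$ the covariate density $h_w(\gamma^Ta)f/G(\gamma)$ and Bernoulli$(1/2)$ outcomes.

If $K\ge3$, let $\gamma\in\Theta_q$ and $\pr(D=j)=p_0G(\gamma)$. Fix $p_0$ so small that $p_0\{1+G(\gamma)\}\le1/2$ for all $\gamma$ and $\nu_1$, and divide the remaining probability equally among the remaining sites. Then $w_{j\ell}=h_w(\gamma^Ta)$.

If $K=2$, so that $h_w=\exp$, take $p_0=1/2$ and $\gamma\in[-M/q,M/q]^{q+1}$. Then $w_{j\ell}=\exp(\gamma^Ta)/G(\gamma)$ is log-linear with parameter in $\Theta_q$. In this case we define $T_w$ on the smaller cube. By Theorem~\ref{thm:H}, this changes $H_w$ only by a factor $1+o(1)$.

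In both cases \eqref{eq:DR} holds for
\begin{equation}\label{eq:B}
\tau_{(j,\ell)\mid\{j\}}=\frac{T_w1(\gamma)+T_w\nu_2(\gamma)}{4G(\gamma)}-\frac12 .
\end{equation}
The function $G$ and the law of the other sites depend only on $(\nu_1,\gamma)$.

All these laws satisfy Assumptions~\ref{as:2} and~\ref{as:3}. They satisfy Assumption~\ref{as:1} when the potential outcomes are drawn independently of $D$ given $X$.

\medskip
\emph{Decoding.}
Let $W$ be the message of site $\ell$, let $N_\ell$ be its sample size, and let $\omega$ contain all the randomness of the protocol. Given $(\nu_1,\nu_2)$, the law of $(W,N_\ell,\omega)$ is the same in both families and for all $\beta$ and $\gamma$. Given $N_\ell$ as well, the other sites' records are independent of $(W,\omega)$. We can therefore generate those records as a measurable function of their parameters, $N_\ell$ and an independent uniform variable $\omega'$. Put $\Omega=(N_\ell,\omega,\omega')$, which is independent of $(\nu_1,\nu_2)$.

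Run the center on $W$ and the generated records. Insert its estimates in \eqref{eq:A} and \eqref{eq:B}, and solve for $T_m\nu_1(\beta)$ and $T_w\nu_2(\gamma)$. This defines functions
\[
\hat F_1(\beta;W,\Omega)\qquad\text{and}\qquad\hat F_2(\gamma;W,\Omega,\nu_1).
\]
For every fixed $(\nu_1,\nu_2,\beta,\gamma)$, their errors are $O_P(\epsilon)$, by hypothesis and because $G$ is bounded. So each error exceeds $\epsilon L$ with probability tending to zero.

By Fubini's theorem and dominated convergence, the expected measures of the sets of $\beta$ and of $\gamma$ on which this happens tend to zero. Markov's inequality then gives a deterministic $\eta_N\to0$ such that the event
\[
\mathcal E=\{\hat F_1\text{ fits }\nu_1\text{ and }\hat F_2\text{ fits }\nu_2\}
\]
has probability tending to one.

\medskip
\emph{Counting.}
For a fixed string $x\in\{0,1\}^{S_N}$, let $\mathcal E_x$ be the same event with $W$ replaced by $x$. Given $(\Omega,\nu_1)$, the function $\hat F_2(\cdot;x,\Omega,\nu_1)$ is fixed and $\nu_2$ has its prior law. Given $\Omega$, the function $\hat F_1(\cdot;x,\Omega)$ is fixed and $\nu_1$ has its prior law. Two applications of Lemma~\ref{lem:ball} give, uniformly in $x$,
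\[
\pr(\mathcal E_x)\le2^{-\{1-o(1)\}\{H_m(\epsilon)+H_w(\epsilon)\}}.
\]
If $h_m$ is a polynomial, apply the lemma to $\nu_2$ only. The same bound follows, because then $H_m(\epsilon)=o\{H_w(\epsilon)\}$. Since $\mathcal E\subseteq\bigcup_x\mathcal E_x$,
\[
1-o(1)\le2^{S_N-\{1-o(1)\}\{H_m(\epsilon)+H_w(\epsilon)\}}.
\]
Taking logarithms proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:br}}

Let $\vartheta$ collect the nuisance parameters, and let $\Psi_N(\vartheta)$ be the stacked left side of \eqref{eq:br}. The entries of $\Psi_N$, the estimator and its estimated asymptotic variance are fixed polynomials in $1/\En I_\cI$ and finitely many means $\En\{I_iY^sf_\vartheta(U)\}$ with $s\le2$. Each $f_\vartheta$ is a product of a bounded number of factors. Each factor is an entry of $U$, or one of $h_m$, $h_m'$, $h_w$, $h_w'$ evaluated at a linear predictor.

By \ref{T:approx}, we can replace every factor by a polynomial with uniform error $N^{-2}$. The product has degree $n=O(L)$, or $n=O(L/\log L)$ if neither link has index zero. It is uniformly bounded, so its Legendre coefficients are too. Since $\En Y^2=O_P(1)$, no entry of \eqref{eq:table} is clipped, with probability tending to one. The center thus obtains every required mean with error $O_P(R_nN^{-2})=O_P(N^{-1})$, uniformly in $\vartheta$.

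By the uniform law of large numbers, $\Psi_N$ and its Jacobian converge uniformly to their population versions. The population zero is unique, interior and nondegenerate. Hence, with probability tending to one, $\Psi_N$ has a zero $\hat\vartheta$ and $|\Psi_N(\vartheta)|\ge c|\vartheta-\hat\vartheta|$ throughout the box. At the center's minimizer, $|\Psi_N|$ is at most twice the uniform approximation error. That minimizer is therefore within $O_P(N^{-1})$ of $\hat\vartheta$.

The estimator and its estimated asymptotic variance are Lipschitz in $\vartheta$ with constants $O_P(1)$, so they too are recovered up to $O_P(N^{-1})$. Finally, \eqref{eq:table} has $3R_n=O(n^r)$ entries of $O(L)$ bits each. \qed

\begin{thebibliography}{}

\bibitem[Brown, 1986]{Brown1986}
Brown, L.~D. (1986).
\newblock {\em Fundamentals of Statistical Exponential Families}.
\newblock Institute of Mathematical Statistics.

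\bibitem[Brudnyi and Ganzburg, 1973]{Brudnyi1973}
Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973).
\newblock On an extremal problem for polynomials in $n$ variables.
\newblock {\em Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 37(2):344--355.

\bibitem[Chan et~al., 2016]{Chan2016}
Chan, K. C.~G., Yam, S. C.~P., and Zhang, Z. (2016).
\newblock Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 78(3):673--700.

\bibitem[Cochran, 1968]{Cochran1968}
Cochran, W.~G. (1968).
\newblock The effectiveness of adjustment by subclassification in removing bias in observational studies.
\newblock {\em Biometrics}, 24(2):295--313.

\bibitem[Duchi et~al., 2014]{Duchi2014}
Duchi, J.~C., Jordan, M.~I., Wainwright, M.~J., and Zhang, Y. (2014).
\newblock Optimality guarantees for distributed statistical estimation.
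\newblock arXiv:1405.0782.

\bibitem[Gopalan et~al., 2025]{Gopalan2025}
Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., and Wigderson, A. (2025).
\newblock The communication complexity of distributed estimation.
\newblock arXiv:2511.21015.

\bibitem[Hadar et~al., 2019]{Hadar2019}
Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019).
\newblock Communication complexity of estimating correlations.
\newblock arXiv:1901.09100.

\bibitem[Hainmueller, 2012]{Hainmueller2012}
Hainmueller, J. (2012).
\newblock Entropy balancing for causal effects: A multivariate reweighting method to produce balanced samples in observational studies.
\newblock {\em Political Analysis}, 20(1):25--46.

\bibitem[Han and Ding, 2026]{Han2026}
Han, F. and Ding, P. (2026).
\newblock Imputation is all you need: Double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect.
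\newblock arXiv:2609.38692.

\bibitem[Huggins et~al., 2017]{Huggins2017}
Huggins, J.~H., Adams, R.~P., and Broderick, T. (2017).
\newblock {PASS-GLM}: Polynomial approximate sufficient statistics for scalable {B}ayesian {GLM} inference.
\newblock In {\em Advances in Neural Information Processing Systems 30}.

\bibitem[Kolmogorov and Tikhomirov, 1959]{Kolmogorov1959}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959).
\newblock $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\newblock {\em Uspekhi Matematicheskikh Nauk}, 14(2):3--86.

\bibitem[Kremer et~al., 1999]{Kremer1999}
Kremer, I., Nisan, N., and Ron, D. (1999).
\newblock On randomized one-round communication complexity.
\newblock {\em Computational Complexity}, 8(1):21--49.

\bibitem[Luo and Gamalo, 2027]{Luo2027}
Luo, X. and Gamalo, M. (2027).
\newblock Sharp bounds and inference for treatment effects in a population known only through aggregate data.
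\newblock arXiv:2612.47287.

\bibitem[Montagnani et~al., 2026]{Montagnani2026}
Montagnani, L., Coolen, A. C.~C., and Jonker, M.~A. (2026).
\newblock An accurate and single-communication federated inference algorithm.
\newblock arXiv:2608.27063.

\bibitem[Newey and Robins, 2018]{Newey2018}
Newey, W.~K. and Robins, J.~M. (2018).
\newblock Cross-fitting and fast remainder rates for semiparametric estimation.
\newblock arXiv:1801.09138.

\bibitem[Robins et~al., 1994]{Robins1994}
Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994).
\newblock Estimation of regression coefficients when some regressors are not always observed.
\newblock {\em Journal of the American Statistical Association}, 89(427):846--866.

\bibitem[Signorovitch et~al., 2010]{Signorovitch2010}
Signorovitch, J., Wu, E., Yu, A., et~al. (2010).
\newblock Comparative effectiveness without head-to-head trials: A method for matching-adjusted indirect comparisons applied to psoriasis treatment with adalimumab or etanercept.
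\newblock {\em PharmacoEconomics}, 28(10):935--945.

\bibitem[Trefethen, 2013]{Trefethen2013}
Trefethen, L.~N. (2013).
\newblock {\em Approximation Theory and Approximation Practice}.
\newblock SIAM.

\bibitem[van~der Vaart, 1998]{Vaart1998}
van~der Vaart, A.~W. (1998).
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press.

\bibitem[Vermeulen and Vansteelandt, 2015]{Vermeulen2015}
Vermeulen, K. and Vansteelandt, S. (2015).
\newblock Bias-reduced doubly robust estimation.
\newblock {\em Journal of the American Statistical Association}, 110(511):1024--1036.

\bibitem[Zhao and Percival, 2017]{Zhao2017}
Zhao, Q. and Percival, D. (2017).
\newblock Entropy balancing is doubly robust.
\newblock {\em Journal of Causal Inference}, 5(1):20160010.

\bibitem[Zhu et~al., 2025]{Zhu2025}
Zhu, Y., Wang, H., Chu, H., Qiu, Y., and Chen, Y. (2025).
\newblock Collaborative indirect treatment comparisons with multiple distributed single-arm trials.
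\newblock arXiv:2509.23664.

\end{thebibliography}

\end{document}
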